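# SHARP RATES OF NORMAL APPROXIMATION FOR NEAREST NEIGHBOR REGRESSION FUNCTION ESTIMATES FROM NONSTATIONARY DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

The rank nearest neighbor regression estimate with bandwidth $a$ and a smooth kernel is studied for absolutely regular observations whose distributions need not converge. Under geometric mixing and local moment and regularity conditions, it is normal, with an explicit mean and variance, up to an error $O((na)^{-1/2}+a^2\log^4n)$. With the classical centering and variance, smooth regression and variance functions, a nonnegative second order kernel and polynomially small $a$, the worst case error has exact order $\min\{1,(na)^{-1/2}+(na^5)^{1/2}+a\log n\}$. The central limit theorem of Harel and Puri is also extended from $na^4\to\infty$ to $na\to\infty$, and from $5+\delta$ to $2+\delta$ moments.

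*Key Words and Phrases:* nearest neighbor regression function estimates; absolute regularity; nonstationarity; Berry–Esseen bound; Poisson process.

## 1. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be random vectors in $\mathbb R^2$, whose joint law may change with $n$. Write $H_i$ for the law of $Z_i$ and $H_{i,j}$ for that of $(Z_i,Z_j)$. We assume that each $X_i$ has a continuous distribution function and that $P(X_i=X_j)=0$ for $i\ne j$. The coefficient of absolute regularity is

$$\beta(m)=\max_j d_{TV}\Big(\mathcal L\big((Z_i)_{i\le j},(Z_i)_{i\ge j+m}\big),\ \mathcal L\big((Z_i)_{i\le j}\big)\otimes\mathcal L\big((Z_i)_{i\ge j+m}\big)\Big).\tag{1}$$

Let $\tilde F_n$ be the empirical distribution function of the $X_i$, let $a=a_n$ be a bandwidth, and put $k=na\ge1$. The nearest neighbor estimate of Yang (1981) is

$$\tilde m_n=k^{-1}\sum_{i=1}^nY_i\,K\Big(\frac{\tilde F_n(x_0)-\tilde F_n(X_i)}{a}\Big).\tag{2}$$

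Its asymptotic normality was established by Stute (1984) for independent data and $na^3\to\infty$. Yoshihara (1988) treated stationary $\phi$-mixing data, and Mehra, Ramakrishnaiah and Sudhakara Rao (1991) stationary strongly mixing data. Harel and Puri (1995, Theorem 46) allowed nonstationarity. They require geometric absolute regularity, geometric convergence of the laws $H_{i,i+l}$, moments of order $5+\delta$, $na^4\to\infty$ and $na^5\to0$.

For independent data, more recent work on nearest neighbors includes the functional limit theorem of Portier (2021) and the total variation bounds of Bugni, Canay and Kim (2026). Gao, Hou and Lin (2026) study nearest neighbor radii under dependence. Rates of normal approximation under mixing were given by Tikhomirov (1980) for sums, by Wang and Hu (2018) for regression with $\rho$-mixing errors, and by Williams and Hafouta (2026) for statistics of nonstationary $\phi$-mixing sequences. We know of no such rate for (2) under dependence.

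Section 2 gives a central limit theorem which contains that of Harel and Puri. Section 3 contains the main result. Under geometric mixing and local conditions on single observations and pairs, it gives a Berry–Esseen bound whose leading term $k^{-1/2}$ is the one for independent data. No convergence of the $H_i$ is assumed. We deduce the exact worst case order of the error in the classical form of the limit theorem.

The proofs do not begin by linearizing (2) in $\tilde F_n$, the step which forces the lower bounds on $a$ in the papers of Stute and of Harel and Puri. Instead, the observations near $x_0$ are gradually replaced by a Poisson process. This interpolation comes from the generator method of Barbour (1988), combined with the local approach of Chen (1975). The successive removal of neighboring blocks goes back to Tikhomirov (1980), and the conditional independence of ordered responses to Bhattacharya (1974). The additional ingredients are bounds on differences of the rank statistic which hold for every configuration of points, and a second interpolation inside the error term of the first.

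We assume throughout that

$$K\in C^1(\mathbb R),\quad K'\text{ is Lipschitz},\quad K(\tau)=0\text{ for }|\tau|\ge1,\quad\int K=1.\tag{3}$$

This includes all the kernels of Harel and Puri.

Let $(X,Y)$ have a reference law $H$, which may depend on $n$. Its first marginal $F$ is assumed continuous, with $2a<F(x_0)<1-2a$. Choose $x_\pm$ with $F(x_\pm)=F(x_0)\pm2a$, and put

$$I=(x_-,x_+],\quad W=I\times\mathbb R,\quad\tau(x)=\frac{F(x_0)-F(x)}a,\quad V(x,y)=(1+|y|)1_I(x),\quad V_i=V(Z_i).\tag{4}$$

For $|\tau|\le2$, let $g(\tau)$ and $v(\tau)$ be the mean and variance of $Y$ given $\tau(X)=\tau$. Set

$$m_a=\int Kg,\qquad\sigma_a^2=\int K^2v.\tag{5}$$

With $N$ standard normal, write $\Delta(U,\sigma)=\sup_x|P(U\le x)-P(\sigma N\le x)|$.

## 2. ASYMPTOTIC NORMALITY FOR A SLOWLY GROWING NUMBER OF NEIGHBORS

For an integer $L\ge1$, put
$$\Omega_L=\sum_{0<|i-j|<L}EV_iV_j+\sum_{|i-j|<L}EV_i\,EV_j.$$

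**THEOREM 6.** *Let $k\to\infty$. Suppose that, for constants $\theta$, $\sigma^2$, $0<\delta\le1$ and integers $L=L_n$,*

$$\int_W|y|^{2+\delta}dH=O(a),\qquad\int_{-2}^2\{(g-\theta)^2+|v-\sigma^2|\}\,d\tau\to0,\tag{7}$$

$$\int V\,d\Big|\sum_iH_i-nH\Big|=o(k^{1/2}),\tag{8}$$

$$n\beta(L)\to0,\qquad\Omega_L=o(k).\tag{9}$$

*Then $k^{1/2}(\tilde m_n-m_a)$ converges in law to $\mathcal N(0,\sigma^2\int K^2)$.*

Condition (8) is void when $H=n^{-1}\sum H_i$.

**PROOF.** We use the notation and lemmas of Section 4, with $\theta=0$. Fix $t$. By (29), (8), (9) and the last assertion of Lemma 30, $Eh(\xi)-Eh(\Pi)\to0$. Taking $t=0$ gives $E\chi(\xi)\to1$. Hence $k^{1/2}\tilde m_n=T(\xi)$ with probability tending to one, and $Ee^{\mathrm itT(\xi)}-Ee^{\mathrm itT(\Pi)}\to0$.

By Lemma 35 and (7), $M-k^{1/2}m_a\to0$ in $L^1$. Replacing $v$ by $\sigma^2$ changes $\Sigma$ by at most $C\int|v-\sigma^2|$ in $L^1$, so $\Sigma\to\sigma^2\int K^2$ in $L^1$. Now apply (36). ∎

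**COROLLARY 10.** *Let $\{Z_i,i\ge1\}$ be a single sequence with $\sup_iE|Y_i|^q<\infty$ for some $q>2$. For $l\ge1$, let $H_l^*$ be a law on $\mathbb R^2\times\mathbb R^2$ which has both marginals equal to $H$ and gives no mass to $\{x=x'\}$. Suppose that, for some $r>2q/(q-2)$,*

$$\beta(m)+\sup_ld_{TV}(H_{m,m+l},H_l^*)=O(m^{-r}),\qquad na\to\infty,\qquad na^r\to0.\tag{11}$$

*Then, for $F$-almost every $x_0$,*

$$k^{1/2}(\tilde m_n-m_a)\to\mathcal N(0,\sigma_0^2)\ \text{in law},\qquad\sigma_0^2=\operatorname{Var}(Y\mid X=x_0)\int K^2.\tag{12}$$

*Let $m(x)=E(Y\mid X=x)$. If also $\int\tau K(\tau)d\tau=0$, $na^5\to0$, and $m\circ F^{-1}$ is $C^2$ near $F(x_0)$, then $m_a$ may be replaced by $m(x_0)$.*

With geometric rates, $r$ may be taken arbitrarily large. So Theorem 46 of Harel and Puri holds for every $q>2$, and with $na\to\infty$ in place of $na^4\to\infty$. Here we read their density hypothesis as covering every lag, as their display (93) does. When $q=4$, the polynomial rate $r=5$ is enough.

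**PROOF.** By Fatou's lemma, $E|Y|^q<\infty$. Lebesgue's differentiation theorem gives (7) for almost every $x_0$. Put $\alpha=r(1-2/q)>2$. By Hölder's inequality,
$$\epsilon_i:=\int(1+|y|)\,d|H_i-H|\le Ci^{-\alpha},$$
which gives (8). Take $L=\lceil(n^{1/r}/a)^{1/2}\rceil$. Then $La\to0$ and $n\beta(L)\to0$. Since $EV_i\le Ca+\epsilon_i$, the second sum in $\Omega_L$ is $O(nLa^2+La+1)=o(k)$.

For the first sum we use a summed dependence measure, in the spirit of Viennet (1997). Put $\Gamma_{il}=H_{i,i+l}-H_i\otimes H_{i+l}$ and $\Gamma_l=H_l^*-H\otimes H$. Both have total variation $O(l^{-r})$, and their difference has total variation $O(\max(i,l)^{-r})$. Hölder's inequality gives
$$\sum_{i,l}\int(1+|y|)(1+|y'|)\,d|\Gamma_{il}-\Gamma_l|\le C\sum_{i,l}\max(i,l)^{-\alpha}<\infty.$$

Let $\nu$ be the image of $\sum_l(1+|y|)(1+|y'|)|\Gamma_l|$ under $(F(x),F(x'))$. It is a finite measure with no mass on the diagonal. With $J=[F(x_0)-2a,F(x_0)+2a]$, we have shown that
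$$\Omega_L\le2n\,\nu(J^2)+o(k).$$

Let $\nu_\epsilon$ be the first marginal of the restriction of $\nu$ to $\{|u-u'|\le\epsilon\}$, and let $\nu_\epsilon'$ be its almost everywhere derivative. Then $\limsup\nu(J^2)/(4a)\le\nu'_\epsilon(F(x_0))$ for almost every $x_0$. Also $\int\nu'_\epsilon\le\nu_\epsilon([0,1])\to0$ as $\epsilon\downarrow0$. Hence $\nu(J^2)=o(a)$ almost everywhere, and (9) holds.

The last assertion follows from $m_a-m(x_0)=O(a^2)$. ∎

## 3. THE RATE OF CONVERGENCE TO THE NORMAL LAW

### 3.1 Main Theorem.

In this section $H=n^{-1}\sum_iH_i$. The bounds hold for each fixed $n$.

**THEOREM 13.** *Let $\beta(m)\le B\rho^m$ for all $m$, where $0<\rho<1$. Suppose there are numbers $p_1,\dots,p_n\le p\le1$ and $|\theta|\le B$ such that*

$$EV_i^2\le p_i,\qquad EV_i^2V_j\le p_ip_j\ \ (i\ne j),\qquad\sum_ip_i\le Bk,\tag{14}$$

*and, for almost every $\tau\in[-2,2]$,*

$$E(|Y|^3\mid\tau(X)=\tau)\le B,\qquad|g(\tau)-\theta|\le Bp,\qquad\sigma_a^2\ge1/B.\tag{15}$$

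*Put $\sigma_n^2=k^{-1}\operatorname{Var}\sum_i(Y_i-\theta)K(\tau(X_i))$. Then*

$$\Delta\big(k^{1/2}(\tilde m_n-m_a),\sigma_n\big)\le C\,(k^{-1/2}+p^2\log^4n),\tag{16}$$

$$|\sigma_n^2-\sigma_a^2|\le Cp\log n,\tag{17}$$

*where $C$ depends only on $B$, $\rho$ and $K$.*

In regular designs $p$ is of order $a$. The bound (16) is then $O(k^{-1/2})$ as long as $na^5\log^8n$ is bounded. No assumption besides mixing concerns the joint law of three or more observations.

**COROLLARY 18.** *Suppose in addition that $p\le Ba$, $|g''|\le Ba^2$, $|v'|\le Ba$ and $\int\tau K(\tau)d\tau=0$. Put $m(x_0)=g(0)$ and $\sigma_0^2=v(0)\int K^2$. Then*

$$\Delta\big(k^{1/2}(\tilde m_n-m(x_0)),\sigma_0\big)\le C\{(na)^{-1/2}+(na^5)^{1/2}+a\log n\}.\tag{19}$$

**PROOF.** We have $|m_a-g(0)|\le Ca^2$ and $|\sigma_a^2-\sigma_0^2|\le Ca$. By considering $k\ge\log^8n$ and $k<\log^8n$ separately, we also have $a^2\log^4n\le C(k^{1/2}a^2+k^{-1/2})$. Apply (16) and (17). ∎

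**THEOREM 20.** *Let $K\ge0$ and $\int\tau K(\tau)d\tau=0$, and fix $\rho,\gamma\in(0,1)$. There are positive constants $B,c,k_0$ with the following property. If $k\ge k_0$ and $a\le n^{-\gamma}$, the supremum of the left side of (19), over all laws of $(Z_1,\dots,Z_n)$ satisfying the hypotheses of Corollary 18 at $x_0=1/2$, is at least*
$$c\min\{1,\ (na)^{-1/2}+(na^5)^{1/2}+a\log n\}.$$

**Remark 21.** In this class the smallest worst case error has order $(\log n/n)^{1/3}$, attained at $a=n^{-1/3}\log^{-2/3}n$. The condition $na^4\to\infty$ forces a worst case error of larger order than $n^{-1/8}$. The proof of Theorem 20 also shows that the term $k^{-1/2}$ in (16) cannot be reduced. We do not claim that the term $p^2\log^4n$ is optimal.

### 3.2 Applications.

For autoregressions, the first order effect of dependence disappears.

**THEOREM 22.** *Under the hypotheses of Theorem 13, suppose that $E(Y_i\mid Z_1,\dots,Z_{i-1},X_i)=m(X_i)$ for all $i$. Then (16) holds with $\sigma_a$ in place of $\sigma_n$. Under the further hypotheses of Corollary 18, the term $a\log n$ may be deleted from (19).*

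**PROOF.** Write $k^{-1/2}(Y_i-\theta)K(\tau(X_i))=d_i+r_i$, where $d_i=k^{-1/2}(Y_i-m(X_i))K(\tau(X_i))$. The $d_i$ are orthogonal, $\sum Ed_i^2=\sigma_a^2$, and $\operatorname{Cov}(d_i,r_i)=0$. Moreover $|r_i|\le Cpk^{-1/2}V_i$.

So $\sum\operatorname{Var}r_i\le Cp^2$, and the covariance of the $i$th and $j$th terms is at most $Ck^{-1}pp_ip_j$ in modulus for $i\ne j$. Lags of at least $L=O(\log n)$ contribute $O(p^2)$, as shown before (40). Thus $\sigma_n^2=\sigma_a^2+O(p^2\log n)$. For the last assertion, note that $a\le k^{-1/2}+k^{1/2}a^2$. ∎

**Example 23.** Let $Y_i=X_{i+1}=m(X_i)+e_{i+1}$, with $m$ bounded and Lipschitz. Let $X_1,e_2,e_3,\dots$ be independent with uniformly bounded densities. Suppose the $e_i$ are centered, have bounded third absolute moments, and have densities bounded below by one positive continuous function. Their laws may otherwise vary freely, so the $H_i$ need not converge.

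Doeblin's condition gives geometric mixing. The density of $F$ is bounded below near $x_0$, so $|I|\le Ca$ for small $a$. We have $E(V_j^2\mid X_1,\dots,X_{j-1})\le Ca$, and $V_{j-1}\le C1_I(X_{j-1})$ when $V_j\ne0$. Thus (14) and (15) hold with $p_i=p=Ca$, and
$$\Delta(k^{1/2}(\tilde m_n-m_a),\sigma_a)\le C(k^{-1/2}+a^2\log^4n).$$

**Example 24.** Let $X_i=i/b+U_i$, where $1\le b\le n$ and $\{U_i\}$ is a stationary Gaussian AR(1) sequence of variance one. Let $Y_i=m(X_i)+e_i$, with $m$ bounded and Lipschitz. Suppose $\{e_i\}$ is independent of $\{U_i\}$, centered and geometrically absolutely regular, with bounded third absolute moments and variances bounded below.

For $0\le x_0\le n/b$, the density of $F$ is of order $b/n$ near $x_0$. The density of $(U_i,U_j)$ is at most $Ce^{-(u^2+u'^2)/4}$. When $k/b$ is small, Theorem 13 therefore applies with $p_i=C(k/b)e^{-(x_0-i/b)^2/5}$. It gives the error $C\{k^{-1/2}+(k/b)^2\log^4n\}$, although the design escapes to infinity if $b=o(n)$.

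## 4. AUXILIARY RESULTS

The letters $c,C$ denote positive constants. In this section $k$ is large and $\int_W|y|^{2+\delta}dH\le Ca$. A configuration is a finite sum of point masses in $W$, and $\eta(f)=\int f\,d\eta$. Let $\xi=\sum_i1_W(Z_i)\delta_{Z_i}$ and $\lambda=nH|_W$. Let $\Pi_s$ be a Poisson process of intensity $s\lambda$, independent of the data, and put $\Pi=\Pi_1$.

For a finite measure $\eta$ on $W$, put $R_\eta(x)=\eta((x,x_0]\times\mathbb R)$ if $x\le x_0$, and $R_\eta(x)=-\eta((x_0,x]\times\mathbb R)$ otherwise. Define

$$T(\eta)=k^{-1/2}\int y\,K(R_\eta(x)/k)\,\eta(dx,dy).\tag{25}$$

Suppose each half of $I$ contains at least $k$ observations. Then $T(\xi)=k^{1/2}\tilde m_n$. Moreover, subtracting $\theta$ from all responses changes $k^{1/2}(\tilde m_n-m_a)$ by a nonrandom $O(k^{-1/2})$, because $k^{-1}\sum_jK(j/k)=1+O(k^{-1})$. This event will be shown to have probability near one, so we take $\theta=0$ from now on. The hypotheses persist with other constants.

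Fix $y_0\ge1$ and $d\le1/4$ with $2/d$ an integer; they are specified in the proof of Lemma 30. Put $\bar V=\max(y_0,|y|)$ on $W$, and choose a constant $A\ge2\lambda(\bar V)/k$. Cut $W$ into vertical strips $W_q$ with $\lambda(W_q)=dk$, one cut being at $x_0$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Put

$$\chi(\eta)=\varphi\Big(\frac{\eta(\bar V)}{Ak}\Big)\prod_q\varphi\Big(\frac{\eta(W_q)-dk}{d^2k}\Big),\qquad h=\chi e^{\mathrm itT}.\tag{26}$$

Chebyshev's inequality gives $1-E\chi(\Pi)\le C/k$. On the support of $\chi$, each half of $W$ has mass at least $k$, $\eta(\bar V)\le2Ak$, and $|R_\eta(x)/k-\tau(x)|\le5d$ for all $x\in I$.

For a function $f$ of configurations, put $f_s(\eta)=Ef(\eta+\Pi_s)$. Put $D_zf(\eta)=f(\eta+\delta_z)-f(\eta)$ if $z\in W$, and $D_zf=0$ otherwise. We use three facts from Last and Penrose (2018, Chapters 4, 18 and 19):

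- Mecke's formula: $E\sum_{z\in\Pi}f(z,\Pi)=\int Ef(z,\Pi+\delta_z)\lambda(dz)$.
- The Poincaré inequality: $\operatorname{Var}f(\Pi)\le\int E(D_zf(\Pi))^2\lambda(dz)$.
- For bounded $f$: $\partial_sf_s=\int D_zf_s\,\lambda(dz)$.

We also use the following *decoupling*. The observations indexed by an interval, and those at distance at least $L$ from it, have a joint law within $3\beta(L)$ of the product law. To see this, apply (1) twice to separate the three groups, and once to rejoin the outer two.

For $S\subset\{1,\dots,n\}$, let $\xi_S^w$ be obtained by keeping each point $Z_i\in W$, $i\in S$, independently with probability $w$. Put $\lambda_S=\sum_{i\in S}H_i|_W$. Let $Z_i'$ have law $H_i$ and be independent of everything else.

**LEMMA 27.** *There are nonrandom sets $S_{ij}\subset S\setminus\{i,j\}$, containing every $l\in S$ with $|l-i|\ge L$, such that for bounded $f$ and $0\le u\le1$,*

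$$\begin{aligned}Ef(\xi_S^u)-Ef(\Pi_u)={}&\int_0^uE\int D_zf_{u-w}(\xi_S^w)\,(\lambda_S-\lambda)(dz)\,dw\\&+\int_0^uw\sum_{\substack{i,j\in S\\|i-j|<L}}E\big(1_{i\ne j}D_{Z_i}-D_{Z_i'}\big)D_{Z_j}f_{u-w}(\xi^w_{S_{ij}})\,dw\\&+O(n\beta(L)\|f\|_\infty).\end{aligned}\tag{28}$$

*In particular, if $|D_zf_s|\le V(z)A_1(s)$ and $|D_zD_{z'}f_s|\le V(z)V(z')A_2(s)$, then*

$$|Ef(\xi_S^u)-Ef(\Pi_u)|\le|\lambda_S-\lambda|(V)\int_0^uA_1+\Omega_L\int_0^uA_2+Cn\beta(L)\|f\|_\infty.\tag{29}$$

**PROOF.** The derivative of $Ef(\xi_S^w+\Pi_{u-w})$ in $w$ is
$$\sum_{i\in S}ED_{Z_i}f_{u-w}(\xi^w_{S\setminus\{i\}})-\int ED_zf_{u-w}(\xi^w_S)\lambda(dz).$$
Replacing $\lambda$ by $\lambda_S$ produces the first term of (28), and turns the integral into $\sum_{i\in S}ED_{Z_i'}f_{u-w}(\xi_S^w)$.

For each $i$, start from the indices at distance at least $L$ from $i$. Insert the remaining indices $j$ one at a time, with $j=i$ last. Let $S_{ij}$ be the set present just before $j$ is inserted. Each insertion is effective with probability $w$, and the increments form the second term of (28). The two starting values, with $Z_i$ and with $Z_i'$, differ in expectation by $O(\beta(L)\|f\|_\infty)$, by decoupling. ∎

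For $z_1,\dots,z_4\in W$, write $D_l=D_{z_l}$ and $V_J=\prod_{l\in J}V(z_l)$. Put $[j]=\{1,\dots,j\}$ and
$$b_j(s)=k^{-j/2}(1+|t|)^je^{-cst^2}.$$

**LEMMA 30.** *Assume (15), $|t|\le ck^{1/2}$ and $0\le s\le1$. At every configuration,*

$$|D_1\cdots D_jh_s|\le CV_{[j]}b_j(s),\qquad j=1,2,3.\tag{31}$$

*Moreover $D_1D_2h=\psi+\tilde\psi$, where*

$$\begin{aligned}|\tilde\psi_s|&\le CV_{[2]}k^{-1/2}b_2(s),&|\psi_s|&\le CV_{[2]}b_2(s),\\|D_3\psi_s|&\le CV_{[3]}b_3(s),&|D_3D_4\psi_s|&\le CV_{[4]}b_4(s).\end{aligned}\tag{32}$$

*Without (15), the bound (31) holds for all $t$ with the exponential factor omitted.*

**PROOF.** Fix $\eta$ and $j\le4$. Put $\zeta=\eta+\Pi_s$ and $\zeta_\alpha=\zeta+\sum_l\alpha_l\delta_{z_l}$ for $\alpha\in[0,1]^j$. Let $\chi_\alpha=\chi(\zeta_\alpha)$. Let $T_\alpha$ be the function of $\alpha$ which is affine in each coordinate and equals $T(\zeta_\alpha)$ at the corners of the cube. Writing $\partial_J=\prod_{l\in J}\partial/\partial\alpha_l$, we have

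$$D_1\cdots D_jh(\zeta)=\int_{[0,1]^j}\partial_{[j]}(\chi_\alpha e^{\mathrm itT_\alpha})\,d\alpha.\tag{33}$$

*Bounds on the factors.* Write $T_\alpha=\sum_ec_e(\alpha)y_e$, the sum being over the points of $\zeta$ and the $z_l$. For $e\in\zeta$, the corner values of $c_e$ have the form $k^{-1/2}K((R+\sum_l\alpha_l\epsilon_l)/k)$, with $\epsilon_l\in\{0,\pm1\}$. By (3), $c_e=O(k^{-1/2})$, its first derivatives are $O(k^{-3/2})$, and its higher mixed derivatives are $O(k^{-5/2})$. For $e=z_l$, the coefficient is $\alpha_l$ times such a function of the other coordinates. Hence

$$\sum_e|\partial_Jc_e|\bar V(e)\le CV_J\Big(1+\frac{\zeta_\alpha(\bar V)}k\Big)\times\begin{cases}k^{-1/2},&|J|=1,\\k^{-3/2},&|J|\ge2.\end{cases}\tag{34}$$

Also $|\partial_J\chi_\alpha|\le CV_Jk^{-|J|}$.

The integrand in (33) is a sum of terms
$$e^{\mathrm itT_\alpha}\,\partial_{J_0}\chi_\alpha\prod_{l\ge1}(\mathrm it\,\partial_{J_l}T_\alpha),$$
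where $J_0,J_1,\dots$ partition $[j]$ and only $J_0$ may be empty. Each term vanishes unless $\zeta_\alpha$ is in the support of $\chi$, where $\zeta_\alpha(\bar V)\le2Ak$. So each term is at most $CV_{[j]}k^{-j/2}(1+|t|)^j$, provided that no factor $\partial_JT_\alpha$ has $|J|=4$. This proves the last assertion.

For $j=2$, let $\tilde\psi$ be the integral of the term $\mathrm it\chi_\alpha e^{\mathrm itT_\alpha}\partial_{[2]}T_\alpha$. By (34), it has an extra factor $k^{-1/2}$. The extensions in different numbers of variables agree on faces of the cube. Therefore $\psi$, $D_3\psi$ and $D_3D_4\psi$ are given by (33), keeping only the terms in which no factor $\partial_JT_\alpha$ has $\{1,2\}\subset J$. The case $|J|=4$ thus never occurs.

*The exponential factor.* By (15), $v$ is bounded. So for some constant $c_0>0$, the set $G=\{\tau:|K(\tau)|\ge c_0,\ v(\tau)\ge c_0\}$ has measure at least $c_0$. Choose $d$ with $6d\|K'\|_\infty\le c_0/2$. Using the third moment bound, choose $y_0$ so that, given $\tau(X)=\tau\in G$, the event $|Y|\le y_0$ has probability at least $1/2$ and the variance of $Y$ given this event is at least $c_0/2$.

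Call a point of $\Pi_s$ *free* if $\tau(x)\in G$ and $|y|\le y_0$. The number $N_0$ of free points is Poisson with mean at least $c_0sk/2$. Condition on all abscissas, on which points are free, and on the responses of the other points. This fixes $\chi_\alpha$, every $c_e$ and every $\bar V(e)$, and leaves the free responses independent.

On the support of $\chi$, a free point has $c_0/2\le k^{1/2}|c_e|\le C$. Its response is bounded and has variance bounded below. Its conditional characteristic function at $tc_e$ therefore has modulus at most $e^{-ct^2/k}$.

Now multiply out the linear forms $\partial_{J_l}T_\alpha$ in any term. Each monomial involves at most four responses, and $|y_e|\le\bar V(e)$. The other free responses occur only in $e^{\mathrm itT_\alpha}$. The conditional expectation of the term thus obeys the previous bound multiplied by $e^{-ct^2(N_0-4)/k}$. This factor has expectation at most $Ce^{-c'st^2}$. ∎

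Given the abscissas of $\Pi$, the variable $T(\Pi)$ is a sum of independent terms. Denote its conditional mean by $M$ and its conditional variance by $\Sigma$. Put $\mu=k^{1/2}m_a$.

**LEMMA 35.** *We have $|EM-\mu|\le Ck^{-1/2}$, $\operatorname{Var}M\le C\int_{-2}^2g^2$, and*

$$|Ee^{\mathrm itT(\Pi)}-Ee^{\mathrm itM-t^2\Sigma/2}|\le C|t|^{2+\delta}k^{-\delta/2}.\tag{36}$$

*If $v$ is bounded, then $E|\Sigma-\sigma_a^2|\le Ck^{-1/2}$. Under (15),*

$$\Delta(T(\Pi)-\mu,\sigma_a)\le C(k^{-1/2}+p^2),\tag{37}$$

$$|Ee^{\mathrm itT(\Pi)}-e^{\mathrm it\mu-t^2\sigma_a^2/2}|\le C\{|t|p+(1+|t|)^3k^{-1/2}\}.\tag{38}$$

**PROOF.** The values $\tau_e$ form a Poisson process of rate $k$ on $[-2,2]$, and $M=k^{-1/2}\sum_eg(\tau_e)K(R_\Pi(x_e)/k)$. A point added at $\tau$ has a rank $R$ with mean $k\tau+O(1)$ and variance $O(k)$. So $EK(R/k)=K(\tau)+O(k^{-1})$ by (3), and Mecke's formula gives the bound on $EM$.

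Adding that point changes $M$ by at most $Ck^{-1/2}\{|g(\tau)|+k^{-1}\sum_e|g(\tau_e)|\}$. The Poincaré inequality then bounds $\operatorname{Var}M$. For bounded $v$, the same arguments with $K^2$ and $v$ give $E\Sigma=\sigma_a^2+O(k^{-1})$ and $\operatorname{Var}\Sigma\le C/k$.

Let $\Lambda$ be the sum of the conditional centered absolute moments of order $2+\delta$ of the terms. Then $E\Lambda\le Ck^{-\delta/2}$. Replacing the terms one at a time by normal variables gives (36), and (38) follows with $\delta=1$.

Under (15), the conditional distribution function of $T(\Pi)$ is within $C(\Lambda+|\Sigma-\sigma_a^2|)$ of $\Phi((x-M)/\sigma_a)$. This follows from the Berry–Esseen theorem when $\Sigma\ge\sigma_a^2/2$, and is trivial otherwise. Taylor's formula gives
$$E\Phi((x-M)/\sigma_a)=\Phi((x-\mu)/\sigma_a)+O(|EM-\mu|+\operatorname{Var}M),$$
which proves (37). ∎

## 5. PROOF OF THEOREM 13

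Choose $L=\lceil C\log n\rceil$ with $\beta(L)\le n^{-12}$. Note that $p\ge4a\ge4/n$. Put
$$\ell(x,y)=k^{-1/2}yK(\tau(x)),\qquad\Gamma=\sum_{0<|i-j|<L}H_{i,j}-\sum_{|i-j|<L}H_i\otimes H_j,$$
and let $\kappa=\int\ell(z)\ell(z')\,d\Gamma$. Write $Q(z,z')=V(z)V(z')\{V(z)+V(z')\}$. By (14),

$$\Omega_L+\int Q\,d|\Gamma|\le CkLp.\tag{39}$$

The third absolute moments of the $\ell(Z_i)$ are bounded. The inequality of Davydov (1968) therefore gives $|\operatorname{Cov}(\ell(Z_i),\ell(Z_j))|\le C\beta(L)^{1/3}$ for $|i-j|\ge L$, and these covariances sum to $O(n^{-2})$. Since $\lambda(\ell^2)=\sigma_a^2+O(p^2)$,

$$\sigma_n^2=\sigma_a^2+\kappa+O(p^2),\qquad|\kappa|\le CLp.\tag{40}$$

This proves (17).

For (16) we may assume that $k$ is large and $p\log^2n$ is small, since otherwise the bound is trivial. Then $\sigma_n$ is bounded away from 0 and $\infty$. From now on $|t|\le\Theta:=ck^{1/2}$.

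**LEMMA 41.** *Under the conditions of Theorem 13,*
$$Eh(\xi)-Eh(\Pi)=\tfrac12\int E\,D_zD_{z'}h(\Pi)\,\Gamma(dz,dz')+O(L^2p^2+L^2pk^{-1/2}).$$

**PROOF.** Apply (28) to $h$, with $u=1$ and all indices. Its first term vanishes. Consider one summand
$$ED_UD_{Z_j}h_s(\xi^w_{S_{ij}}),$$
where $s=1-w$, and $U$ is either $Z_i'$ or, when $i\ne j$, $Z_i$. We have $EV(U)V_j\le Cp_ip_j$. Split the configuration as $\eta_1+\eta_2+\eta_3$, according as its indices $l$ satisfy $|l-i|<2L$, $2L\le|l-i|<3L$ or $|l-i|\ge3L$. We modify it in four steps.

(i) *Delete $\eta_2$.* By (31), the change is at most $\min\{8,Cb_2(s)V(U)V_j\}1\{\eta_2\ne0\}$. Since $P(\eta_2\ne0)\le CLp$, decoupling bounds its expectation by $C\{Lp\,p_ip_jb_2(s)+\beta(L)\}$.

(ii) *Replace $\eta_3$ by an independent copy.* By decoupling, the cost is $O(\beta(L))$.

(iii) *Replace this copy by $\Pi_w$.* Condition on $U=z_1$, $Z_j=z_2$ and $\eta_1$, and write $D_1D_2h=\psi+\tilde\psi$. Apply (29) to $f=\psi_s(\eta_1+\cdot)$, with $u=w$ and $S=\{l:|l-i|\ge3L\}$. Here $|\lambda_S-\lambda|(V)\le CLp$, $\Omega_L\le CkLp$ and $\|f\|_\infty\le CV_{[2]}$. Also
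$$\int_s^1\{b_3(s')+kb_4(s')\}\,ds'\le Cb_2(s).$$
By (32), the change due to $\psi$ is at most $CV_{[2]}\{Lp\,b_2(s)+n\beta(L)\}$. The contribution of $\tilde\psi$ is at most $CV_{[2]}k^{-1/2}b_2(s)$, both before and after the replacement. Since $s+w=1$, the summand has become $ED_UD_{Z_j}h_1(\eta_1)$.

(iv) *Delete the points of $\eta_1$ one at a time.* By (31), and because $b_3(1)\le Ck^{-3/2}$, the cost is at most $Ck^{-3/2}\sum_lEV(U)V_jV_l$. The sum has $O(L)$ terms, with $l\ne i,j$. Each is at most $Cpp_j$ by (14); for $U=Z_i$, use $2V_iV_l\le V_i^2+V_l^2$.

The summand is now $ED_UD_{Z_j}h(\Pi)$, which does not depend on $w$. Summing with signs and using $\int_0^1w\,dw=1/2$ gives the main term.

We have $\int_0^1b_2\le C/k$ and $\sum_{|i-j|<L}p_ip_j\le CkLp$. So steps (i) and (iii) cost $O(L^2p^2+Lpk^{-1/2})$ in total, and step (iv) costs $O(L^2pk^{-1/2})$. The terms containing $\beta(L)$ add up to $O(n^3\beta(L))=O(p^2)$. ∎

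**LEMMA 42.** *Under the conditions of Theorem 13, for $z,z'\in W$,*
$$\Big|E\,D_zD_{z'}h(\Pi)+t^2\ell(z)\ell(z')e^{\mathrm it\mu-t^2\sigma_a^2/2}\Big|\le\frac{CQ(z,z')}k\Big(p\log^{3/2}k+k^{-1/2}\log^{5/2}k\Big).$$

**PROOF.** Let $t_0=C_1(\log k)^{1/2}$, with $C_1$ large. For $|t|>t_0$, both terms on the left are $O(Qk^{-2})$, by (31) for the first. Suppose then that $|t|\le t_0$.

We first remove the cutoff. Rosenthal's inequality gives $E|\Pi(f)-\lambda(f)|^3\le Ck^{3/2}$ for $f=\bar V$ and for $f=1_{W_q}$. So if $\bar V(z)+\bar V(z')\le Ak/4$, then $\chi=1$ at all four configurations in $D_zD_{z'}h(\Pi)$, outside an event of probability $O(k^{-3/2})$. Otherwise $Q\ge ck^2$. In both cases, replacing $h$ by $e^{\mathrm itT}$ costs $O(Qk^{-3/2})$.

Next,
$$D_zD_{z'}e^{\mathrm itT}=e^{\mathrm itT}(e^{\mathrm itD_zT}-1)(e^{\mathrm itD_{z'}T}-1)+O(|tD_zD_{z'}T|).$$
Use (34) at $\alpha=0$, and the fact that $\Pi(\bar V)/k$ has a bounded third moment. The expectation of the last display at $\Pi$ is then
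$$-t^2E(e^{\mathrm itT}D_zT\,D_{z'}T)+O(Qt_0^3k^{-3/2}).$$

For $z=(x,y)$, the difference $D_zT(\Pi)$ has two parts. The first is the contribution $k^{-1/2}yK(R/k)$ of the new point, which is within $CV(z)/k$ of $\ell(z)$ in $L^2$. The second is $\sum_e\omega_ey_e$, where the $\omega_e=O(k^{-3/2})$ depend only on the abscissas. Given the abscissas, this part has mean $O(pk^{-3/2}\Pi(W))$ and variance $O(k^{-3}\Pi(W))$. Hence
$$\|D_zT(\Pi)-\ell(z)\|_2\le CV(z)k^{-1/2}(p+k^{-1/2}).$$
By the Cauchy–Schwarz inequality, we may replace $D_zT\,D_{z'}T$ by $\ell(z)\ell(z')$ at a cost $O(Qk^{-1}t_0^2(p+k^{-1/2}))$. Finally apply (38). ∎

We now complete the proof. Since $|D_zD_{z'}\chi|\le CV(z)V(z')k^{-2}$, (29) and (39) give $1-E\chi(\xi)\le C/k$. Thus $k^{1/2}\tilde m_n=T(\xi)$ outside an event of probability $O(k^{-1})$. Replacing $h$ by $e^{\mathrm itT}$ in $Eh(\xi)$ and $Eh(\Pi)$ also costs $O(k^{-1})$.

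By (40), uniformly in $t$,
$$e^{-t^2\sigma_n^2/2}-e^{-t^2\sigma_a^2/2}=-\tfrac12\kappa t^2e^{-t^2\sigma_a^2/2}+O(L^2p^2).$$
Let $P_\xi$ and $P_\Pi$ be the laws of $T(\xi)-\mu$ and $T(\Pi)-\mu$. Let $\mathcal N_n$ and $\mathcal N_a$ be the centered normal laws with variances $\sigma_n^2$ and $\sigma_a^2$. By Lemmas 41 and 42 and (39), the Fourier transform of
$$\nu=(P_\xi-\mathcal N_n)-(P_\Pi-\mathcal N_a)$$
is bounded on $[-\Theta,\Theta]$ by
$$\epsilon=C\{k^{-1}+L^2p^2+L^2pk^{-1/2}+Lp^2\log^{3/2}k+Lpk^{-1/2}\log^{5/2}k\}.$$
Apply $xk^{-1/2}\le(1+x^2)k^{-1/2}$ to the third and fifth terms of $\epsilon\log k$. Since powers of $\log k$ are $O(k^{1/2})$,

$$\epsilon\log k\le C(k^{-1/2}+p^2\log^4n).\tag{43}$$

Let $\mathcal K$ be the Fejér law, with characteristic function $(1-|t|/\Theta)_+$. By Fourier inversion, every interval $J$ of length at most $2\Theta$ satisfies
$$|\nu*\mathcal K(J)|\le\frac\epsilon{2\pi}\int_{-\Theta}^\Theta\min(2\Theta,2/|t|)\,dt\le C\epsilon\log k.$$
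Together with (37) and (43), this gives
$$|(P_\xi-\mathcal N_n)*\mathcal K(J)|\le\epsilon':=C(k^{-1/2}+p^2\log^4n).$$
The law $\mathcal N_n*\mathcal K$ has mass $O(\Theta^{-1})$ outside $[-\Theta,\Theta]$, so $P_\xi*\mathcal K$ has mass $O(\epsilon')$ there. The two smoothed laws are therefore at Kolmogorov distance $O(\epsilon')$.

By Esseen's smoothing lemma (Feller (1971), Section XVI.3, Lemma 1), the Kolmogorov distance between $P_\xi$ and $\mathcal N_n$ is at most twice that of the smoothed laws plus $C/(\sigma_n\Theta)$. This proves (16). ∎

## 6. APPENDIX

**PROOF OF THEOREM 20.** Let $\Delta^*$ be the supremum in question. In the three constructions below, the $X_i$ are independent and uniform on $[0,1]$, and $v=1$. Hence $\sigma_a^2=\sigma_0^2=\int K^2$. Each construction satisfies (14), (15) and the conditions of Corollary 18, with $p_i=p=Ca$, $\theta=0$ and a fixed large $B$.

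*(a) Skewness.* Let the $Y_i$ be i.i.d., bounded, centered and independent of the design, with $EY^3\ne0$. Outside an event of probability $O(e^{-cn})$, $k^{1/2}\tilde m_n$ equals $U=\sum_jw_jY_j'$. Here $w_j=k^{-1/2}K(j/k)$, and the $Y_j'$ are independent copies of $Y$.

Replace the $Y_j'$ one at a time by normal variables, and expand $\Phi$ to third order. Since $\sum w_j^4=O(k^{-1})$ and $\sum w_j^2=\sigma_0^2+O(k^{-1})$,
$$E\Phi(U)-E\Phi(\sigma_0N)=\tfrac16EY^3\sum_jw_j^3\ E\Phi'''(\sigma_0N)+O(k^{-1}).$$
We have $\sum w_j^3\sim k^{-1/2}\int K^3$ and $E\Phi'''(\sigma_0N)=-(2\pi)^{-1/2}(1+\sigma_0^2)^{-3/2}\ne0$. The left side is at most $\Delta(U,\sigma_0)$ in modulus. Hence $\Delta^*\ge ck^{-1/2}$.

*(b) Dependence.* Divide the indices into consecutive blocks of length $b=\lfloor\log(1/a)/\log(1/\rho)\rfloor$, which is of order $\log n$. Given the design, let the $Y_i$ be standard normal and independent, with one exception. If a complete block has exactly two abscissas in $I$, the two corresponding responses are jointly normal with correlation $1/2$.

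Different blocks are independent, so $\beta(m)=0$ for $m\ge b$. The law of a block is within $8b^2a^2$ of a product law. So for $m<b$ and large $n$,
$$\beta(m)\le24b^2a^2\le a\le\rho^m.$$
Here $m_a=m(x_0)=0$, and
$$\sigma_n^2-\sigma_0^2=\frac1k\Big\lfloor\frac nb\Big\rfloor b(b-1)\,\frac{a^2}2(1-4a)^{b-2}\ge ca\log n.$$
Since $a\le n^{-\gamma}$, we have $a^2\log^4n=o(a\log n)$. Theorem 13 now gives $\Delta^*\ge ca\log n-Ck^{-1/2}$.

*(c) Bias.* Let $Y_i=(X_i-1/2)^2+e_i$, with independent standard normal errors. Then $m_a-m(x_0)=a^2\int\tau^2K(\tau)d\tau$, and the integral is positive. By (16) and (17),
$$\Delta^*\ge c\min(1,k^{1/2}a^2)-C(k^{-1/2}+a\log n).$$

The bound in (a) absorbs the negative term in (b), and these two bounds absorb the negative terms in (c). The theorem follows. ∎
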